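# The mean square error of the kernel distribution function estimator under association when the dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of the distribution function of $p$ consecutive terms of a stationary associated sequence, allowing $p$ to grow with the sample size $n$. For joint distribution functions with bounded second derivatives and covariances $O(j^{-a})$, $a>2$, we expand the mean square error (MSE) with a remainder bound valid in every dimension. We then find the locally optimal bandwidth when $p\to\infty$ and $p=o(n)$, for compactly supported product kernels and sequences whose maxima have a smooth Gumbel limit. For $a>4$, and on the scale of the maxima, it has order $(p/n)^{1/3}$ at points with equal coordinates. Along a smooth increasing boundary it has order $n^{-1/3}$ if $p=O(n^{1/3})$. For larger $p$ it has order $(p/n)^{1/2}$ or $1/p$, according as an explicit constant is positive or negative. For equal coordinates and $p\sim n^\beta$, $0<\beta<1$, the critical covariance exponent is $(4+2\beta)/(1+2\beta)$.

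**Keywords:** Association, Kernel estimator, Growing dimension, Optimal bandwidth, Mean square error.

## 1 Introduction and assumptions

The best bandwidth for smoothing an empirical distribution function (d.f.) is determined by the second order terms of the MSE. For independent data it has order $n^{-1/3}$; see Azzalini (1981) and, for vectors, Jin and Shao (1999). Liu and Yang (2008) treat mixing vectors. Under association, Cai and Roussas (1998) studied the marginal d.f., and Azevedo and Oliveira (2000) studied pairs. The note [AO] of the latter authors, and their 2011 paper, deal with $p$ consecutive terms. The main result of [AO] (Theorem 3.5 and Corollary 3.6) is an MSE expansion leading to the rate $n^{-1/3}$ for each $p$.

All these results keep $p$ fixed. We prove an expansion that is uniform in $p$ and in the point of estimation, and use it to find how the optimal bandwidth changes as $p$ grows. The closest work we know with growing $p$ is Moriyama (2021). For independent data he estimates the law of a maximum by the $p$-th power of the univariate kernel estimator, and obtains a normalized bandwidth of order $(p/n)^{1/3}$. That estimator relies on independence. Without smoothing, and at equal coordinates, our estimator is the empirical d.f. of sliding block maxima; see Bücher and Segers (2018) for inference from such maxima.

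**Definition 1.1** (Esary et al., 1967). Random variables are *associated* if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

**Definition 1.2.** Let $F_S$ be the d.f. of $(X_k)_{k\in S}$, and $F_q=F_{\{1,\dots,q\}}$. Let $U$ be the d.f. of a random vector $Z\in\mathbb R^p$. With $N=n-p$ and $\mathbf X_i=(X_{i+1},\dots,X_{i+p})$, the estimator of $F_p(x)$ is
$$\hat F_{n,p}(x)=\frac1N\sum_{i=1}^N U_i,\qquad U_i=U\Big(\frac{x-\mathbf X_i}{h}\Big).$$
For $h=0$ we take $U_i=1\{\mathbf X_i\le x\}$. The bias and the mean square error at $x$ are written $B(h)$ and $\mathrm{MSE}(h)$.

Below, $\|y\|$ is the maximum norm, $\mathbf 1=(1,\dots,1)$, and $\Delta$ is the Laplacian. For an array of derivatives, $|\cdot|$ is the sum of the absolute values of its entries. Put $S_j=\{1,\dots,p\}\cup\{j+1,\dots,j+p\}$.

**Assumptions**

**(H1)** The sequence $(X_k)$ is strictly stationary, associated and square integrable. For some $a>2$,
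$$u(r)=\sum_{j\ge r}\mathrm{Cov}(X_0,X_j)=O(r^{1-a}).$$
We write $K_R=\sup_{r\ge R}r^{a-1}u(r)$.

**(H2)** For all $j\ge0$, $F_{S_j}$ is $C^2$ and $|D^2F_{S_j}|\le L$.

**(H3)** $EZ=0$ and $E\|Z\|^2\le\mu$.

The general expansion needs only these. To evaluate it as $p\to\infty$ we use two more.

**(H4)** $p=p_n\to\infty$ and $p=o(n)$. The coordinates of $Z$ are i.i.d., with a fixed law on $[-1,1]$ of mean $0$ and variance $\kappa>0$.

**(H5)** There are $\nu_p$ and $s_p=p^{o(1)}$ such that the d.f.'s of the normalized sequence $(X_k-\nu_p)/s_p$ satisfy:

(i) If $S$ has at most $2p$ elements, then $F_S$ is $C^2$, $|D^2F_S|\le L$, and $|D^2F_S(y)-D^2F_S(y')|\le\omega(\|y-y'\|)$. Here $L$ and the nondecreasing function $\omega$ do not depend on $p$, and $\omega(0+)=0$.

(ii) There is $\chi>0$ such that, for each real $t$ and uniformly in $q\le2p$,
$$F_q(t\mathbf 1)=e^{-\lambda}+o(1),\qquad \Delta F_q(t\mathbf 1)=-\chi\lambda e^{-\lambda}+o(1),\qquad \lambda=qe^{-t}/p .$$

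Part (ii) says that maxima have a Gumbel limit and that the bias coefficient converges on the diagonal. Remark 3.3 verifies (H5) for Gaussian and other sequences.

**Remark 1.3.** For fixed $p$, (H2) is the smoothness assumption of [AO] with two adjustments. The bound is uniform in $j$, as their proof requires. Variables shared by two windows are listed once, since a d.f. with repeated coordinates is not everywhere differentiable.

For fixed $p$ we shall need $u(r)=o(r^{-3})$, without monotonicity. Theorem 3.5 of [AO] assumes decreasing covariances with $\sum_j\mathrm{Cov}(X_0,X_j)^{(1-\tau)/3}<\infty$. This implies our condition when $\tau\ge1/4$. That theorem is stated for $0<\tau<1$, but its proof leaves an error $O(h^{2\tau})$, which is $o(h)$ only for $\tau>1/2$. We make no claim for fixed $p$ and $\tau<1/4$.

We now define the auxiliary functions. Let $Z'$ be an independent copy of $Z$, and set $x_k=+\infty$ for $k\notin\{1,\dots,p\}$.

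- $M=M(x,h)$ is the largest number of coordinates of $x$ in a closed interval of length $h$.
- $x^{(j)}=(\min(x_k,x_{k-j}))_{k\in S_j}$.
- $\psi_{k,l}(z)=\frac12\big(E|z-Z_k+Z'_l|-|z|\big)$. It is nonnegative and tends to $0$ as $|z|\to\infty$.
- $\Gamma_j=\sum_{k=j+1}^p\psi_{k,k-j}\big((x_k-x_{k-j})/h\big)\,\partial_kF_{S_j}(x^{(j)})$. Thus $\Gamma_j=0$ for $j\ge p$.
- $W=\Gamma_0+2\sum_{j=1}^{p-1}(1-j/N)_+\Gamma_j$.
- $V_1=\sum_{k,l}E(Z_kZ_l)\,\partial_k\partial_lF_p(x)$.

The term $\Gamma_0$ is the coefficient $V_2$ of [AO]. The other $\Gamma_j$ come from overlapping windows.

## 2 Consistency of the estimator

We first bound the bias, and then the covariances $I_j(h)=\mathrm{Cov}(U_0,U_j)$, which are nonnegative by association. If $|D^2F_S|\le L$, Taylor's formula gives, for every square integrable random vector $Y$,
$$|EF_S(y+Y)-F_S(y)-\nabla F_S(y)\cdot EY|\le \tfrac12LE\|Y\|^2. \tag{1}$$
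Since $0\le F_S\le1$, the choice $Y=L^{-1}|\nabla F_S(y)|\mathbf 1$ shows that $|\nabla F_S|\le\sqrt{2L}$. Up to and including Theorem 3.1, constants $C$ depend only on $a$ and $\mu$.

**Theorem 2.1.** Assume (H1)–(H3). Then $|B(h)|\le L\mu h^2/2$. For fixed $p$ and $x$, $B(h)=V_1h^2/2+o(h^2)$.

*Proof.* We have $EU_0=EF_p(x-hZ)$. The bound follows from (1), and the expansion from Taylor's formula and dominated convergence. ∎

**Lemma 2.2.** Assume (H1)–(H3). For all $j\ge0$ and $h>0$,
$$|I_j(h)-I_j(0)+h\Gamma_j|\le2L\mu h^2 .$$

*Proof.* We have $EU_0U_j=EF_{S_j}(x^{(j)}+Y)$, where
$$x^{(j)}_k+Y_k=\min(x_k-hZ_k,\;x_{k-j}-hZ'_{k-j}), \tag{2}$$
and an entry with index outside $\{1,\dots,p\}$ is $+\infty$. Thus $E\|Y\|^2\le2\mu h^2$. The identity $2\min(s,t)=s+t-|s-t|$ gives
$$EY_k=-h\,\psi_{k,k-j}\big((x_k-x_{k-j})/h\big)\quad\text{for } j<k\le p,$$
and $EY_k=0$ for the other $k$. By (1), $EU_0U_j$ is within $L\mu h^2$ of $F_{S_j}(x^{(j)})-h\Gamma_j$. Finally, $|(EU_0)^2-F_p(x)^2|\le L\mu h^2$. ∎

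Let $H_m(s,t)=\mathrm{Cov}(1\{X_0\le s\},1\{X_m\le t\})\ge0$. Hoeffding's identity states that $\iint H_m=\mathrm{Cov}(X_0,X_m)$. For disjoint finite sets $A,A'$, the inequality of Lebowitz (1972) for associated variables states that
$$0\le F_{A\cup A'}(y,y')-F_A(y)F_{A'}(y')\le\sum_{k\in A,\,l\in A'}H_{l-k}(y_k,y'_l).$$
Apply it at $(y+\xi\mathbf 1,\,y'+\xi'\mathbf 1)$, with $\xi,\xi'$ independent and uniform on $[-\varepsilon/2,\varepsilon/2]$, and average. If the three Hessians are bounded by $L$, then (1) yields
$$0\le F_{A\cup A'}(y,y')-F_A(y)F_{A'}(y')\le L\varepsilon^2+\varepsilon^{-2}\sum_{k\in A,\,l\in A'}\ \int_{|s-y_k|\le\varepsilon/2}\int_{|t-y'_l|\le\varepsilon/2}H_{l-k}(s,t)\,dt\,ds. \tag{3}$$
Smoothing indicators in this way is a standard device; see Yu (1993). The next lemma sums (3) over lags so that only $M$, and not $p$, enters the bound.

**Lemma 2.3.** Assume (H1)–(H3). For every integer $R\ge1$ and $0<\varepsilon\le h$,
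$$\sum_{j\ge p-1+R}\big(I_j(h)+I_j(0)\big)\le C\big(LR\varepsilon^2+\varepsilon^{-2}M^2K_RR^{1-a}\big).$$
With $p$ in place of $M$, this holds for all $\varepsilon>0$ and $h\ge0$.

*Proof.* For $j\ge p$, put $C_j(y,y')=F_{S_j}(y,y')-F_p(y)F_p(y')$. Then $I_j(h)=EC_j(x-hZ,x-hZ')$.

Sum (3) over $p-1+r\le j<p-1+2r$. For fixed positions $k,l$ within the two windows, the lags $j+l-k$ are distinct and at least $r$. Moreover, each real $s$ lies within $\varepsilon/2$ of at most $M(y,\varepsilon)$ coordinates of $y$. Hence
$$\sum_{j=p-1+r}^{p-2+2r}C_j(y,y')\le Lr\varepsilon^2+\varepsilon^{-2}M(y,\varepsilon)M(y',\varepsilon)u(r).$$
For $\varepsilon\le h$ we have $M(x-hZ,\varepsilon)\le(2+2\|Z\|)M(x,h)$, and in all cases $M(y,\varepsilon)\le p$. Take expectations, and use the bound with $2^iR$ and $2^{-ia/4}\varepsilon$ in place of $r$ and $\varepsilon$. Both terms acquire the factor $2^{i(1-a/2)}$, which is summable over $i\ge0$. ∎

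**Theorem 2.4.** Assume (H1)–(H3). For all $n>p$ and $h\ge0$,
$$\sup_x\mathrm{MSE}(h)\le C\Big(\frac{p+(LK_1p^2)^{1/a}}{N}+L^2h^4\Big).$$
In particular, if $L$ and $\mu$ do not depend on $p$, the estimator is mean square consistent whenever $p=o(n)$ and $h\to0$.

*Proof.* By stationarity,
$$N\,\mathrm{Var}\,\hat F_{n,p}(x)=I_0(h)+2\sum_{j\ge1}(1-j/N)_+I_j(h). \tag{4}$$
Take $\varepsilon=L^{-1/2}$ and $R=1+\lfloor(LK_1p^2)^{1/a}\rfloor$ in Lemma 2.3. Bound the earlier covariances by $1$, and add the squared bias. ∎

## 3 The behavior of the mean square error

We compare the estimator with the empirical d.f. through
$$D_n(h)=N\big(\mathrm{MSE}(h)-\mathrm{MSE}(0)\big).$$
The term $N\,\mathrm{MSE}(0)$ corresponds to $\sigma^2(x)-c_n(x)$ in [AO].

**Theorem 3.1.** Assume (H1)–(H3). For all $n>p\ge1$, $x\in\mathbb R^p$ and $h>0$,
$$D_n(h)=-hW+NB(h)^2+\mathcal R,$$
where, for every integer $R\ge1$,
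$$|\mathcal R|\le C\big\{Lh^2(p+R)+h^{-2}M^2K_RR^{1-a}\big\}.$$
If $u(r)=o(r^{-3})$ and $L,\mu$ do not depend on $p$, then
$$\mathcal R=O(ph^2)+o\big(h\sqrt M\big)\qquad(h\to0), \tag{5}$$
uniformly in $n$, $p$ and $x$.

*Proof.* Subtract (4) at $0$ from (4) at $h$. By Lemma 2.2, the lags $j<p$ contribute $-hW$, with error at most $CLph^2$. For the remaining lags, use Lemma 2.2 when $j<p-1+R$, and Lemma 2.3 with $\varepsilon=h$ otherwise. This gives
$$\Theta(h):=2\sum_{j\ge p}|I_j(h)-I_j(0)|\le C\big(Lh^2R+h^{-2}M^2K_RR^{1-a}\big), \tag{6}$$
and proves the first bound.

For (5), take $a=4$ and $R=\lceil\delta\sqrt M/h\rceil$. Then (6) is at most $CLh^2+C(L\delta+\delta^{-3}K_R)h\sqrt M$. Here $K_R\le K_{\lceil\delta/h\rceil}\to0$, and $\delta>0$ is arbitrary. ∎

**Corollary 3.2.** Fix $p$ and $x$. Assume (H1)–(H3) and $u(r)=o(r^{-3})$. As $n\to\infty$ and $h\to0$,
$$D_n(h)=-hW_0+\tfrac14V_1^2nh^4+o(h+nh^4),$$
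where
$$W_0=\Gamma_0+\sum_{l<k:\ x_l=x_k}E|Z_k-Z'_l|\;\partial_kF_{S_{k-l}}(x^{(k-l)}).$$

*Proof.* We have $W\to W_0$ and $M\le p$. Apply (5) and Theorem 2.1. ∎

When $W_0V_1\ne0$, the leading terms are smallest at $h=(W_0/(nV_1^2))^{1/3}$. For distinct coordinates we recover the expansion of [AO]. At ties their coefficient must be replaced by $W_0$, even for independent data.

In the rest of this section we assume (H1), (H4) and (H5). **All quantities now refer to the normalized sequence**, so a bandwidth $h$ means $s_ph$ on the original scale. Assumptions (H2) and (H3) then hold with constants independent of $p$, and $K_1\le p^{o(1)}$.

All the $\psi_{k,l}$ now equal $\psi(z)=E(Z_1-Z'_1-|z|)_+$. This function is even and continuous, and vanishes outside $[-2,2]$. It satisfies $\psi\le\psi(0)$, $\psi(0)>0$ and $\int\psi=\kappa$. In particular, the $\Gamma_j$ are uniformly bounded.

Write $P_\varepsilon F_S(y)=EF_S(y-\varepsilon Z)$, where $Z$ has i.i.d. coordinates as in (H4), indexed by $S$. By (H5)(i),
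$$|P_\varepsilon F_S-F_S-\tfrac12\kappa\varepsilon^2\Delta F_S|\le\tfrac12\varepsilon^2\omega(\varepsilon). \tag{7}$$

**Remark 3.3.** The following sequences satisfy (H1) and (H5).

(a) Let $X_k=Y_k+\xi_k$, where $(Y_k)$ is bounded and satisfies (H1), and the $\xi_k$ are i.i.d. standard Gumbel and independent of $(Y_k)$. Take $s_p=1$ and $\nu_p=\log(pEe^{Y_0})$. Then $F_S(y)=Ee^{-\Sigma}$, with $\Sigma=\sum_{k\in S}e^{Y_k-y_k-\nu_p}$. The derivatives of each order up to three have absolute sum at most $E(1+\Sigma)^3e^{-\Sigma}$, which gives (i). At $t\mathbf 1$ we have $E\Sigma=\lambda$, $\mathrm{Var}\,\Sigma=O(1/p)$ and $\Delta F_q=-E\Sigma e^{-\Sigma}+O(1/p)$. This gives (ii) with $\chi=1$.

(b) Let $(X_k)$ be a standard Gaussian sequence satisfying (H1), with spectral density bounded away from zero. Take $s_p=(2\log p)^{-1/2}$ and $P(X_0>\nu_p)=1/p$. The sequence has an independent additive white noise component, of variance $\sigma^2>0$. The indicator of a rectangle in $\mathbb R^d$, $d\ge3$, convolved with $N(0,\sigma^2I)$, has $r$-th derivatives of absolute sum at most $C_r\sigma^{-r}(\log d)^{r/2}$ (Fang and Koike, 2021, Lemma 2.3). This gives (i).

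Let $\bar r<1$ be the largest autocorrelation. By the normal comparison lemma (Leadbetter et al., 1983, Section 4.2), for bounded $y$ the d.f. $F_q(y)$ differs from the product of its marginals by at most $p^{1-2/(1+\bar r)+o(1)}\to0$. Hence $P_\varepsilon F_q(t\mathbf 1)=\exp(-\lambda Ee^{\varepsilon Z_1})+o(1)$ for each $\varepsilon\ge0$. Now (7) gives (ii) with $\chi=1$.

(c) Large values may also cluster. Put $\varrho(y,y')=(e^{-2y}+e^{-2y'})^{1/2}$, and let $(\zeta_k,\zeta'_k)$ be i.i.d. with d.f. $e^{-\varrho}$. Extreme value laws are associated (Marshall and Olkin, 1983), so $X_k=\max(\zeta_k,\zeta'_{k-1})$ is associated and $1$-dependent. Its d.f.'s are $\exp(-\sum_k\varrho(y_k,y_{k+1}))$, with $y_k=\infty$ outside $S$. The derivatives of $\varrho$ are $O(\varrho)$, and $\Delta\varrho=\frac32\varrho$ on the diagonal. So (H5) holds with $s_p=1$, $\nu_p=\log(\sqrt2p)$ and $\chi=3/2$.

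**Definition 3.4.** Let $q\le2p$ and $q/p\to\ell>0$. Split $\{1,\dots,q\}$ into a fixed number of consecutive blocks, possibly empty, whose endpoints divided by $p$ converge. Suppose that $y_k=\gamma_i(k/p)+o(1)$ uniformly on the $i$-th block, with $\gamma_i$ continuous on $[0,2]$. Then $y\in\mathbb R^q$ has *profile* $\gamma$, where $\gamma=\gamma_i$ on the $i$-th limiting interval.

**Lemma 3.5.** Assume (H1), (H4) and (H5). Let $y$ and $v$ have profiles $\gamma$ and $\upsilon$ on the same blocks, and put $\Lambda=\int_0^\ell e^{-\gamma}$. Then
$$F_q(y)\to e^{-\Lambda},\qquad \nabla F_q(y)\cdot v\to e^{-\Lambda}\int_0^\ell\upsilon e^{-\gamma},\qquad \Delta F_q(y)\to-\chi\Lambda e^{-\Lambda}.$$

*Proof.* We begin with the usual blocking argument of extreme value theory. Let $A,A'$ be adjacent intervals in $\{1,\dots,q\}$, and fix $t$. We claim that $F_{A\cup A'}-F_AF_{A'}\to0$, uniformly over arguments with all coordinates at least $-t$.

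Take $r=\lceil p^\theta\rceil$ with $1/(a-1)<\theta<1$. Delete the first $r$ indices of $A'$, or all of them if there are fewer. This changes each term by at most $1-F_r(-t\mathbf 1)$, which tends to $0$. After the deletion, (3) bounds the difference by $L\varepsilon^2+2p\varepsilon^{-2}u(r)$. Since $pu(r)\to0$ and $\varepsilon$ is arbitrary, the claim follows.

Suppose first that $y$ equals a constant $t_i$ on the $i$-th block, of length $q_i$. Put $\lambda_i=\lim q_ie^{-t_i}/p$. The claim and (H5)(ii) give $F_q(y)\to e^{-\Lambda}$. Applying the claim at $y-\varepsilon Z$ and averaging gives $P_\varepsilon F_q(y)=\prod_iP_\varepsilon F_{q_i}(t_i\mathbf 1)+o(1)$. By (7),
$$e^{-\Lambda}+\tfrac12\kappa\varepsilon^2\Delta F_q(y)=e^{-\Lambda}\prod_i\big(1-\tfrac12\kappa\varepsilon^2\chi\lambda_i\big)+O(\varepsilon^2\omega(\varepsilon))+o(1).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the third limit.

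A general $y$ is uniformly approximated by such step vectors. The first and third limits carry over, since $F_q$ is $\sqrt{2L}$-Lipschitz and $\Delta F_q$ has modulus $\omega$. For the second, apply the first limit to $y+\varepsilon v$, use (1), and let $\varepsilon\to0$. ∎

From now on $x_k=g(k/p)$, with $g$ continuous on $[0,1]$. Thus $F_p(x)$ is the probability that the sequence stays below the boundary $g$ for $p$ steps. Put
$$T=\int_0^1e^{-g},\qquad c_0=\big(\tfrac12\kappa\chi Te^{-T}\big)^2 .$$
By (7) and Lemma 3.5, for every positive sequence $h\to0$,
$$NB(h)^2\sim c_0nh^4. \tag{8}$$

The coordinates of $x$ are bounded, so $M/h^2\ge cp$ for $h\le1$ and some $c>0$. Taking $R=\lceil(M/h^2)^{2/a}\rceil$ in (6) therefore gives
$$\Theta(h)\le p^{o(1)}h^2(M/h^2)^{2/a}=o\big(h^2(M/h^2)^{2/a'}\big)\qquad\text{for each }2<a'<a. \tag{9}$$

Fix $h_0\in(0,1]$ with $\omega(h_0)<\sqrt{c_0}$. The *optimal bandwidth* $h_n^*$ is any minimizer of the continuous function $\mathrm{MSE}$ on $[0,h_0]$. By (7), $|B(h)|\ge\sqrt{c_0}\,h^2/4$ on this interval for large $n$. Also $B(h_n^*)^2\le\mathrm{MSE}(0)\to0$, by Theorem 2.4. Hence $h_n^*\to0$, and any expansion valid for all sequences $h\to0$ applies to $h_n^*$.

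**Theorem 3.6.** Assume (H1), (H4) and (H5), and let $g$ be constant. Suppose that $a>4$, or that $p=n^{\beta+o(1)}$ with $0<\beta<1$ and
$$a>a_\beta:=\frac{4+2\beta}{1+2\beta}.$$
Put $\bar h=(p/n)^{1/3}$ and $c_1=2\psi(0)e^{-T}(T-1+e^{-T})/T$. Then, for every sequence $h\to0$,
$$D_n(h)=-c_1ph+c_0nh^4+o(p\bar h+nh^4).$$
Consequently,
$$h_n^*\sim\Big(\frac{c_1p}{4c_0n}\Big)^{1/3},\qquad \mathrm{MSE}(0)-\mathrm{MSE}(h_n^*)\sim\frac{3c_1}4\Big(\frac{c_1}{4c_0}\Big)^{1/3}\Big(\frac pn\Big)^{4/3}.$$

*Proof.* Let $j=\lfloor sp\rfloor$ with $0<s<1$. Lemma 3.5, with $v$ the indicator of $\{j+1,\dots,p\}$, gives $\Gamma_j\to\psi(0)(1-s)Te^{-(1+s)T}$. By bounded convergence, $W/p\to c_1$. By Lemma 2.2, the lags $j<p$ therefore contribute $-c_1ph+o(ph)$ to $D_n(h)$.

Here $M=p$. If $a>4$, then (9) gives $\Theta(h)=o(h\sqrt p)$. In the other case choose $a_\beta<a'<\min(a,4)$, and put $e(h)=h^{2-4/a'}p^{2/a'}$. Then
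$$\frac{e(\bar h)}{p\bar h}=n^{(4+2\beta)/(3a')-(1+2\beta)/3+o(1)}\to0 .$$
Since $0<2-4/a'<1$, we also have $e(h)\le e(\bar h)(1+h/\bar h)$. In both cases $\Theta(h)=o(p\bar h+ph)$. The expansion follows from (8) and the inequality $ph\le p\bar h+nh^4$.

For $h=z\bar h$ it reads $D_n(h)/(p\bar h)=-c_1z+c_0z^4+o(1+z^4)$. The polynomial has a unique minimizer on $[0,\infty)$, which gives the last two statements. ∎

Now let $g\in C^1[0,1]$ with $g_*=\min g'>0$. Put $T_s=T+\int_0^se^{-g}$, and define
$$d=\kappa\chi\int_0^1\big(T_se^{-T_s}-2Te^{-2T}\big)\,ds,\qquad \Phi(z)=d\,z+e^{-T}\sum_{j\in\mathbb Z}\int_0^1\psi\Big(\frac{jg'(s)}z\Big)e^{-g(s)}ds .$$
For $0<z<g_*/2$ only $j=0$ contributes. So $\Phi$ extends continuously to $[0,\infty)$, with $\Phi(0)=\psi(0)Te^{-T}>0$. Riemann sums and $\int\psi=\kappa$ give
$$\lim_{z\to\infty}\frac{\Phi(z)}z=b:=d+\kappa e^{-T}\int_0^1\frac{e^{-g}}{g'} .$$

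**Theorem 3.7.** Assume (H1) with $a>4$, (H4) and (H5). Let $g\in C^1[0,1]$ with $g'>0$. For every sequence $h\to0$,
$$D_n(h)=-h\,\Phi(ph)+c_0nh^4+o(h+ph^2+nh^4).$$

*Proof.* We split the lags in (4) into three ranges. For $j<p$, the weights $1-j/N$ tend to $1$ uniformly.

*Lags $0\le j\le2ph/g_*$.* Here $j=o(p)$. Along any subsequence with $j/(ph)\to z$, the vector $x^{(j)}$ has profile $g$. The coefficients in $\Gamma_j$, extended by zero, have profile $\psi(zg')$. Lemma 3.5 and a subsequence argument show that, uniformly in this range,
$$\Gamma_j=e^{-T}\int_0^1\psi\Big(\frac{jg'}{ph}\Big)e^{-g}+o(1).$$
The integral vanishes for larger $j$, and the range contains $O(1+ph)$ lags. By Lemma 2.2, its contribution is $-h\Phi(ph)+d\,ph^2+o(h+ph^2)$.

*Lags $2ph/g_*<j<p$.* Now $x_k-x_{k-j}>2h$ for $j<k\le p$. For these $k$ the minimum in (2) is always the second entry, so $EU_0U_j=P_hF_{p+j}(x^{(j)})$. By (7), uniformly in $j$,
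$$I_j(h)-I_j(0)=\tfrac12\kappa h^2\big[\Delta F_{p+j}(x^{(j)})-2F_p(x)\Delta F_p(x)\big]+o(h^2).$$
If $j=\lfloor sp\rfloor$, the profile of $x^{(j)}$ is $g$ on $[0,s]$ and $g(\cdot-s)$ on $(s,1+s]$. By Lemma 3.5 the bracket tends to $\chi(2Te^{-2T}-T_se^{-T_s})$. By bounded convergence, this range contributes $-d\,ph^2+o(ph^2)$.

*Lags $j\ge p$.* Since $M\le1+ph/g_*$, (9) with $a'=4$ gives $\Theta(h)=o(h\sqrt M)=o(h+ph^2)$.

Adding the three contributions and (8) completes the proof. ∎

**Corollary 3.8.** Under the assumptions of Theorem 3.7:

(i) If $p=O(n^{1/3})$, then $h_n^*\asymp n^{-1/3}$. If $p=o(n^{1/3})$, then $h_n^*\sim(\Phi(0)/(4c_0n))^{1/3}$.

(ii) If $p/n^{1/3}\to\infty$ and $b>0$, then $h_n^*\sim(bp/(2c_0n))^{1/2}$.

(iii) If $p/n^{1/3}\to\infty$ and $b<0$, then $h_n^*\asymp1/p$.

Hence, when $b\ne0$, the optimal bandwidth has order $n^{-1/3}$ if and only if $p=O(n^{1/3})$.

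*Proof.* (i) For $h=zn^{-1/3}$,
$$n^{1/3}D_n(h)=-z\,\Phi(zpn^{-1/3})+c_0z^4+o(z+z^4).$$
At a small fixed $z>0$ this is eventually below a negative constant. Since $|\Phi(y)|\le C(1+y)$, it tends to $0$ if $z\to0$, and to $+\infty$ if $z\to\infty$. This gives the order. If $pn^{-1/3}\to0$, the limit is $-\Phi(0)z+c_0z^4$, which gives the constant.

(ii) For $h=z(p/n)^{1/2}$, use $|\Phi(y)-by|\le\delta y+C_\delta$ for each $\delta>0$, together with $p^3/n\to\infty$. This yields
$$np^{-2}D_n(h)=-bz^2+c_0z^4+o(1+z^4),$$
and the polynomial is smallest at $z^2=b/(2c_0)$.

(iii) For $h=z/p$,
$$pD_n(h)=-z\Phi(z)+(c_0+o(1))np^{-3}z^4+o(z+z^2).$$
This has a negative limit at a small fixed $z>0$. It tends to $0$ if $z\to0$. As $b<0$, it tends to $+\infty$ if $z\to\infty$.

The final assertion follows by passing to subsequences. ∎

**Remark 3.9.** Both signs of $b$ occur when $\chi=1$. With $A(s)=\int_s^1e^{-g}$,
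$$\frac{e^Tb}\kappa=\int_0^1\Big[\frac{e^{-g}}{g'}-Ae^{A-T}+2Te^{-T}(e^A-1)\Big].$$
If $g$ is convex, then $A\le e^{-g}/g'$. Since also $A\le T$, we get $b>0$. If instead $g(s)=t+2\log(s+1/10)$, then as $t\to\infty$,
$$\frac{e^tb}\kappa\to\int_0^1\frac{(s+1/10)/2-s}{(s+1/10)^2}\,ds=\frac{10}{11}-\frac{\log11}2<0 .$$

## 4 Sharpness of the covariance condition

The exponent $a_\beta$ decreases from $4$ to $2$ as $\beta$ goes from $0$ to $1$. We show that below $a_\beta$ every bandwidth of order $\bar h$ can be worse than no smoothing. We do not settle the endpoint $a=a_\beta$.

**Theorem 4.1.** Let $0<\beta<1$, $p=\lfloor n^\beta\rfloor$ and $2<a<a_\beta$. There is a stationary associated sequence with standard Gumbel marginal and $\mathrm{Cov}(X_0,X_j)=O(j^{-a})$ that satisfies (H5) with $s_p=1$, $\nu_p=\log p$, $\chi=1$, and has the following property. For $g=0$, every kernel as in (H4) and every $0<\delta<1$,
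$$\inf_{\delta\bar h\le h\le\bar h/\delta}\frac{D_n(h)}{p\bar h}\to+\infty\qquad\text{along }n=2^i .$$

*Proof.* We work on the original scale, where $x=(\log p)\mathbf 1$.

*Construction.* Let $p_i$ and $\bar h_i$ be the values of $p$ and $\bar h$ at $n=2^i$. Put $w_i=i\bar h_i$ and $J_i=(p_i/w_i^2)^{2/a}$. Take a smooth $\phi\ge0$, supported in $[-2,2]$, with $\phi(t)=t^2$ on $[-1,1]$. For $i\ge i_0$ set
$$\varphi_i(y)=\frac{w_i}{ip_i}\,\phi\Big(\frac{y-\log p_i}{w_i}\Big).$$
Then
$$|\varphi_i^{(r)}(y)|\le Ci^{-1}w_i^{1-r}e^{-y},\qquad 0\le r\le3. \tag{10}$$
For $i_0$ large, the supports are disjoint subsets of $(0,\infty)$, and both $\varphi_i$ and $|\varphi_i'|$ are at most $e^{-y}/4$.

Let $(\eta_{i,k})_{k\in\mathbb Z}$, $i\ge i_0$, be independent stationary symmetric $\pm1$ Markov chains with $E\eta_{i,0}\eta_{i,j}=e^{-|j|/J_i}$. Put $G(y)=\exp(-e^{-y})$. Given the chains, let the $X_k$ be independent with d.f.'s
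$$G(y)\Big(1-\sum_i\eta_{i,k}\varphi_i(y)\Big).$$
These functions have positive derivative and limits $0$ and $1$. Their mean is $G$.

Each chain is stochastically monotone, hence associated. Each $X_k$ is a nondecreasing function of the $\eta_{i,k}$ and of an independent uniform variable. Association is preserved by independent unions, nondecreasing maps and weak limits (Esary et al., 1967). Keeping finitely many chains and passing to the limit shows that $(X_k)$ is associated. For $j\ge1$, Hoeffding's identity gives
$$\mathrm{Cov}(X_0,X_j)=\sum_ie^{-j/J_i}\Big(\int G\varphi_i\Big)^2\le C\sum_ii^{-2}J_i^{-a}e^{-j/J_i}\le Cj^{-a}.$$

*Verification of (H5).* Put $\Sigma=\sum_{k\in S}e^{-y_k}$. For a set $\mathcal I$ of indices $i$ with least element $m$, let
$$\theta_k=\sum_{i\in\mathcal I}\eta_{i,k}\varphi_i(y_k),\qquad Q_{\mathcal I}(y)=E\prod_{k\in S}(1-\theta_k).$$
We claim that
$$|Q_{\mathcal I}-1|+|\nabla Q_{\mathcal I}|+|D^2Q_{\mathcal I}|\le Cm^{-1}(1+\Sigma)^2e^{\Sigma/4}. \tag{11}$$
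Every partial product of the factors $1-\theta_k$ is at most $e^{\Sigma/4}$. With (10), this bounds all terms except the pure second derivatives.

For $y_k$ in the support of $\varphi_i$, $i\in\mathcal I$,
$$\partial_k^2Q_{\mathcal I}=-\varphi_i''(y_k)\,E\Big[\eta_{i,k}\prod_{l\ne k}(1-\theta_l)\Big].$$
If we remove the factors with $y_l$ in that support, the expectation becomes zero, by independence of the chains. The removal changes it by at most $e^{\Sigma/4}\sum_l\varphi_i(y_l)\le Cw_i\Sigma e^{\Sigma/4}$. This cancels the factor $w_i^{-1}$ in (10), and summing over $k$ proves (11).

By independence and disjointness of the supports, $F_S=F_S^{[m]}Q_{[m,\infty)}$, where $F_S^{[m]}=e^{-\Sigma}Q_{[i_0,m)}$. By (11), $|D^2F_S|\le C$, and $F_S-F_S^{[m]}$ and its first two derivatives are $O(1/m)$, uniformly in $S$ and $y$. By (10), $|D^3F_S^{[m]}|\le C_m$. So (H5)(i) holds with $\omega(t)=\inf_m(C/m+C_mt)$. For fixed $m$ and $t$ and large $p$, $F_q^{[m]}=e^{-\Sigma}$ near $(\log p+t)\mathbf 1$. Letting $p\to\infty$ and then $m\to\infty$ gives (H5)(ii) with $\chi=1$.

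*Lower bound.* Let $n=2^i$ be large and $\delta\bar h\le h\le\bar h/\delta$, so that $h\le w_i$. All the perturbations vanish at $\log p$. Hence $I_j(0)=0$ for $j\ge p$. On the other hand,
$$E(U_j\mid\eta)=\prod_{k=j+1}^{j+p}(\alpha_0-\alpha_1\eta_{i,k}),$$
where
$$\alpha_0=EG(\log p-hZ_1)=1-O(1/p),\qquad \alpha_1=E(G\varphi_i)(\log p-hZ_1)\sim\frac{\kappa h^2}{ipw_i}.$$
In particular, $(\alpha_0-\alpha_1)^{p-1}\ge c>0$. Therefore $-E(U_j\mid\eta)$ equals $c\alpha_1\sum_{k=j+1}^{j+p}\eta_{i,k}$ plus a nondecreasing function of the chain. For $p\le j\le J_i$, conditional independence and association give
$$I_j(h)\ge c^2\alpha_1^2p^2e^{-(j+p)/J_i}\ge c_\delta\,i^{-4}\bar h^2 .$$

Now $J_i=n^{(4+2\beta)/(3a)+o(1)}$ and $p/\bar h=n^{(1+2\beta)/3+o(1)}$. Since $a<a_\beta$ and $\beta<1$, we have $\min(J_i,N/2)\ge n^\epsilon p/\bar h$ for some $\epsilon>0$. All the $I_j(h)$ are nonnegative, so the lags $j\ge p$ contribute at least $c'_\delta i^{-4}n^\epsilon p\bar h$ to $D_n(h)$. The lags $j<p$ contribute $O(ph)$ by Lemma 2.2, and the squared bias is nonnegative. Since $i^{-4}n^\epsilon\to\infty$, the theorem follows. ∎

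In this example $\mathcal R/(p\bar h)\to\infty$. Taking $\beta$ small shows that (5) can fail under $u(r)=O(r^{1-a})$ for every $2<a<4$.

## References

- [AO] C. Azevedo and P. E. Oliveira. Note on kernel estimation of the $p$-dimensional marginal distribution function of a stationary associated sequence.
- C. Azevedo and P. E. Oliveira (2000). Kernel-type estimation of bivariate distribution for associated random variables. Conference paper.
- C. Azevedo and P. E. Oliveira (2011). On the kernel estimation of a multivariate distribution function under positive dependence. *Chilean J. Statist.* 2.
- A. Azzalini (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* 68.
- A. Bücher and J. Segers (2018). Inference for heavy tailed stationary time series based on sliding blocks. *Electron. J. Statist.* 12.
- Z. Cai and G. G. Roussas (1998). Efficient estimation of a distribution function under quadrant dependence. *Scand. J. Statist.* 25.
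- J. D. Esary, F. Proschan and D. W. Walkup (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38.
- X. Fang and Y. Koike (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31; arXiv:2001.10917.
- Z. Jin and Y. Shao (1999). On kernel estimation of a multivariate distribution function. *Statist. Probab. Lett.* 41.
- M. R. Leadbetter, G. Lindgren and H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.
- J. L. Lebowitz (1972). Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. *Comm. Math. Phys.* 28.
- R. Liu and L. Yang (2008). Kernel estimation of multivariate cumulative distribution function. *J. Nonparametr. Stat.* 20.
- A. W. Marshall and I. Olkin (1983). Domains of attraction of multivariate extreme value distributions. *Ann. Probab.* 11.
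- T. Moriyama (2021). Parametric and nonparametric probability distribution estimators of sample maximum. arXiv:2111.03765.
- H. Yu (1993). A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences. *Probab. Theory Related Fields* 95.
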